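\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\data}{\mathcal{D}_n}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\xt}{X_{\mathrm{test}}}
\newcommand{\yt}{Y_{\mathrm{test}}}
\newcommand{\thetab}{\hat{\theta}_b}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Bootstrap for Epistemic Uncertainty:\\ A Short Proof of Asymptotic Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual information between a test label and the model parameters is a standard measure of epistemic uncertainty. Jain and Bates showed that in regular classification models it can be estimated without a posterior: its ratio to a bootstrap analogue tends to one. Their proof expands the entropy to third order about a random point, and then needs conditional forms of the delta method and of moment convergence. We give a shorter proof from the same two textbook limit theorems. An exact identity at the true prediction leaves no remainder to estimate, and selecting one dataset per sample size removes the conditioning. The argument treats the posterior and the bootstrap together, and lowers the moments required from order $3+\delta$ to order $2+\delta$. We also show that the ratio statement needs a nonzero leading term, a condition that the original leaves implicit.
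\end{abstract}

\section{Introduction}
A classifier can be unsure of a label because the label is noisy, or because the training data have not yet determined the model. Only the second, epistemic, kind of uncertainty shrinks as data accumulate. It is commonly measured by the mutual information (MI) between the label and the parameters \cite{mackay,houlsby}, which is defined through a posterior distribution and is therefore often hard to compute.

Jain and Bates \cite{jb} base their account of deep ensembles on a theorem that removes the posterior from this computation. They show that the MI equals $C/n+o_p(1/n)$ for an explicit constant $C$, and that refitting the model on reweighted data gives an estimator with the same expansion. Their starting points are the Bernstein--von Mises theorem and the bootstrap central limit theorem. The work lies in passing from these Gaussian approximations, whose errors are only $o(1)$, to a difference of entropies of size $1/n$.

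We simplify that passage. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{An identity in place of a third-order expansion:} We write the MI exactly in terms of one bounded continuous function per class. No third derivatives, random denominators or remainder estimates occur, and any moment above the second suffices.
\item \textbf{Ordinary limits in place of conditional ones:} If the theorem failed, it would fail along a fixed sequence of datasets. Along such a sequence the elementary delta method and ordinary uniform integrability apply, to the posterior and the bootstrap alike.
\end{itemize}
Both steps are contained in Lemma~\ref{lem:main}, whose proof takes about half a page.

\subsection{Illustration}
The mechanism can be seen informally in coin tossing. Suppose that $n$ tosses of a coin with bias $q$ give $S$ heads. Under a uniform prior the posterior of the bias is $\mathrm{Beta}(S+1,n-S+1)$, while the bootstrap with Dirichlet weights gives $\mathrm{Beta}(S,n-S)$. A draw from either has the form $T=q+U/\sqrt n$, where $U$ is roughly normal with variance $\sigma^2=q(1-q)$ and mean $\Delta=\sqrt n(S/n-q)$.

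Subtracting the tangent line at $q$ from the binary entropy does not change $\Ent(\E T)-\E\Ent(T)$. What is left of the entropy is close to $-(t-q)^2/(2\sigma^2)$, so
\[
n\bigl(\Ent(\E T)-\E\Ent(T)\bigr)\approx\frac{\E U^2-(\E U)^2}{2\sigma^2}\approx\frac{(\Delta^2+\sigma^2)-\Delta^2}{2\sigma^2}=\frac12 .
\]
The center $\Delta$ depends on the data and does not settle down as $n$ grows, but it cancels. Our proof makes this calculation rigorous for a general model.

\section{Background}
\textbf{Mutual Information as a Jensen Gap:} Let $p(\theta)$ be a vector of class probabilities, and let $\Ent(p)=-\sum_kp_k\log p_k$. For a probability measure $\nu$ on the parameters, define
\[
J(\nu)=\Ent\bigl(\E_{\theta\sim\nu}[p(\theta)]\bigr)-\E_{\theta\sim\nu}\bigl[\Ent(p(\theta))\bigr].
\]
This is the MI between $\theta\sim\nu$ and a label drawn from $p(\theta)$. It is a sum over classes of gaps in Jensen's inequality for the function $t\log t$.

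\medskip\noindent
\textbf{Bootstrap:} A bootstrap replicate refits the model after giving the observations random weights $\xi=(\xi_1,\dots,\xi_n)$, drawn independently of the data. We allow both $n\xi\sim\mathrm{Multinomial}(n;1/n,\dots,1/n)$ \cite{efron} and $\xi\sim\mathrm{Dirichlet}(1,\dots,1)$ \cite{rubin}.

\section{Theoretical Results}
\subsection{Problem Setup}
We keep the setting of \cite{jb}. A model assigns probability $\hat p_y(x;\theta)\in(0,1)$ to the label $y\in\{1,\dots,K\}$ at the feature $x$. Together with a fixed feature distribution, it defines a law $P_\theta$ for $(X,Y)$. The data $\data$ are $n$ independent draws from $P_{\theta_0}$. We write $\cI$ for the Fisher information at $\theta_0$, and $V=\cI^{-1}$.

Fix a test feature $\xt$ and abbreviate
\[
p(\theta)=\hat p(\xt;\theta),\qquad q=p(\theta_0),\qquad
\sigma_k^2=\nabla p_k(\theta_0)^TV\,\nabla p_k(\theta_0),\qquad
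C=\frac12\sum_{k=1}^K\frac{\sigma_k^2}{q_k}.
\]
Assumptions (A1)--(A6), stated in Appendix~\ref{app:assumptions}, are the twelve assumptions of \cite{jb}, regrouped and with the two moment conditions weakened.

\subsection{Asymptotics of Mutual Information}
The Bayesian epistemic uncertainty $\I(\yt;\theta\mid\xt,\data)$ is the value of $J$ at the posterior. The first result is Theorem 3.1 of \cite{jb}.

\begin{theorem}\label{thm:mi}
Assume the hypotheses of the Bernstein--von Mises theorem, namely \textup{(A1)}, \textup{(A2)} and differentiability in quadratic mean at $\theta_0$, and the moment bound \textup{(A3)}. Then, for every $\xt$,
\[
\I(\yt;\theta\mid\xt,\data)=\frac1{2n}\sum_{k=1}^K\frac{\sigma_k^2}{\hat p_k(\xt;\theta_0)}+o_p(n^{-1}).
\]
\end{theorem}

\noindent\textbf{Proof Sketch:} On $[0,1]$, the function $t\log t$ equals its tangent line at $q_k$ plus $(t-q_k)^2g_k(t)$, where $g_k$ is continuous and $g_k(q_k)=1/(2q_k)$. With $T=p_k(\theta)$ and $U=\sqrt n(T-q_k)$, class $k$ therefore contributes exactly
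\[
\E\bigl[U^2g_k(T)\bigr]-(\E U)^2g_k(\E T)
\]
to $nJ$. It is enough to consider fixed sequences of datasets along which $U$ has a normal limit and a bounded moment of order above two. Along these, the display tends to $\sigma_k^2/(2q_k)$. Appendix~\ref{app:proofs} has the details.

\subsection{The Bootstrap Estimator}
Let $\hat\theta$ be the maximum likelihood estimate, and let $\thetab$ maximize $\sum_i\xi_i\log\hat p_{Y_i}(X_i;\theta)$. Approximate roots of the score equations, as in (A5), serve equally well. The estimator $\I_b(\xt,\data)$ is the value of $J$ at the law of $\thetab$ given $\data$. The main result is Theorem 3.2 of \cite{jb}.

\begin{theorem}\label{thm:boot}
Assume \textup{(A1)--(A6)}, with Dirichlet or multinomial weights. For every $\xt$, both $n\I(\yt;\theta\mid\xt,\data)$ and $n\I_b(\xt,\data)$ converge to $C$ in probability. In particular, whenever $C>0$,
\[
\frac{\I(\yt;\theta\mid\xt,\data)}{\I_b(\xt,\data)}\pto1 .
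\]
\end{theorem}

\noindent\textbf{Proof Sketch:} The preceding argument uses only a Gaussian approximation and a moment bound, and the bootstrap law has both.

\medskip
The condition $C>0$ says that some $\nabla p_k(\theta_0)$ is nonzero. It is not stated in \cite{jb}, but the last step of the proof there divides by $C$. Appendix~\ref{app:degenerate} shows that the ratio statement is false without it.

\section{Related Work}
\subsection{Expansions of Mutual Information}
Quadratic approximations of information gain go back at least to MacKay \cite{mackay} and, for channels with weak inputs, to Prelov and van der Meulen \cite{prelov}. Kujala \cite[Lemma 3.1]{kujala} expands both entropies to third order about a common point and bounds the error by a third posterior moment. That result assumes a bounded convex parameter set and two bounded derivatives of the log-likelihood. Toure and Stephens \cite{toure} use the expansion about the mean prediction to attribute MI to individual classes.

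Closest to this paper is \cite{jb}, to which both theorems are due and which contains the only earlier proof of Theorem~\ref{thm:boot} that we know. That proof expands about the mean prediction. Its Lagrange remainder contains the inverse square of an intermediate probability, which is bounded there only in probability although the remainder must then be integrated. The problem does not arise here, because $g_k$ is bounded on all of $[0,1]$. The proof in \cite{jb} also centers the posterior approximation at $\theta_0$, whereas the correct center is random. Lemma~\ref{lem:main} allows for this.

\subsection{Jensen Gaps}
The function $g_k$ is the quotient that Liao and Berg \cite{liao} use, centered at the mean, to sharpen Jensen's inequality. The same quotient underlies the standard proof that relative entropy is locally a $\chi^2$ divergence \cite{pw}. Summed over classes, our identity \eqref{eq:identity} is a form of the compensation identity $J=\E\,\mathrm{KL}(p\,\|\,q)-\mathrm{KL}(\E p\,\|\,q)$ of Tops{\o}e \cite{topsoe}.

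\subsection{Bayesian and Bootstrap Limits}
Newton and Raftery \cite{nr} proposed weighted likelihood maximizers as approximate posterior samples. Kato \cite{kato} and Cheng \cite{cheng} study when conditional weak convergence gives convergence of bootstrap moments. We avoid such results by reducing to deterministic sequences, a familiar device in bootstrap theory (see, e.g., Beran \cite{beran}). The individual tools in our proof are thus known. What we add is their combination, which removes the technical steps of \cite{jb}.

\section{Discussion}
\subsection{The Role of the Moment Bound}
The two Gaussian approximations do not by themselves determine the MI, and a bounded second moment does not close the gap. Take nonrandom measures satisfying Lemma~\ref{lem:main} with $\Delta_n=0$, and mix in a point mass of weight $1/n$ at some $\theta_1$ with $p(\theta_1)\ne q$. This changes the measures by at most $1/n$ in total variation and keeps the second moment of $\sqrt n(p(\theta)-q)$ bounded. Yet by \eqref{eq:identity} the limit of $nJ$ becomes $C+\mathrm{KL}(p(\theta_1)\,\|\,q)>C$. The lemma therefore fails at exponent two.

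\subsection{Limitations}
Like \cite{jb}, we quote the Bernstein--von Mises theorem and the bootstrap central limit theorem, and we do not simplify their proofs. The results concern a fixed test point in a correctly specified, identifiable model of fixed dimension. They do not cover overparametrized networks, and we do not revisit the experiments of \cite{jb}.

\section{Conclusion}
The posterior and the bootstrap report the same epistemic uncertainty to first order because their local variances agree, and a Jensen gap does not depend on the local mean to that order. Working at the true prediction, with the data held fixed, turns this observation into a short proof under weaker moment assumptions.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Notation}
Write $\psi_\theta(x,y)=\nabla_\theta\log\hat p_y(x;\theta)$ for the score, $P_0f$ for the mean of $f$ under $P_{\theta_0}$, and $\Psi(\theta)=P_0\psi_\theta$. For a probability measure $\nu$ on the parameters, let
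\[
M_{n,r}(\nu)=\E_{\theta\sim\nu}\bigl\|\sqrt n\,(p(\theta)-q)\bigr\|^r .
\]
The bounded Lipschitz distance between two laws is the supremum of the difference of their integrals over $1$-Lipschitz functions bounded by $1$. It metrizes weak convergence and is at most twice the total variation distance. Estimators are taken to be measurable, and $0\log0=0$.

\subsection{Assumptions}\label{app:assumptions}
The numbers in parentheses refer to the list in Appendix A.2 of \cite{jb}.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \emph{Model (1--4).} The parameter set $\Theta\subset\mathbb R^m$ is open and contains $\theta_0$. Each map $\theta\mapsto\hat p_y(x;\theta)$ is differentiable. The matrix $\cI=P_0\psi_{\theta_0}\psi_{\theta_0}^T$ is finite and nonsingular, $\Psi(\theta_0)=0$, and $\Psi$ has derivative $-\cI$ at $\theta_0$.
\item \emph{Prior and tests (5--6).} Near $\theta_0$ the prior has a Lebesgue density, which is continuous and positive at $\theta_0$. For each $\varepsilon>0$ there are tests $\phi_n$ with $P_{\theta_0}^n\phi_n\to0$ and $\sup_{\|\theta-\theta_0\|>\varepsilon}P_\theta^n(1-\phi_n)\to0$.
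\item \emph{Posterior moment (7).} For some $r>2$, the posterior satisfies $M_{n,r}=O_p(1)$.
\item \emph{Scores (8--10).} If $\Psi(\theta_n)\to0$ then $\theta_n\to\theta_0$. The scores $\psi_\theta$, $\theta\in\Theta$, form a strong Glivenko--Cantelli class, and those with $\theta$ in some ball about $\theta_0$ form a Donsker class. Also $P_0\|\psi_\theta-\psi_{\theta_0}\|^2\to0$ as $\theta\to\theta_0$.
\item \emph{Estimates (11).} Both $n^{-1}\sum_i\psi_{\hat\theta}(X_i,Y_i)$ and $\sum_i\xi_i\psi_{\thetab}(X_i,Y_i)$ are $o_p(n^{-1/2})$.
\item \emph{Bootstrap moment (12).} For some $r>2$, the law of $\thetab$ given $\data$ satisfies $M_{n,r}=O_p(1)$.
\end{enumerate}
In \cite{jb} the two moment conditions read $\sup_nM_{n,3+\delta}<\infty$, which implies (A3) and (A6).

The model is \emph{differentiable in quadratic mean} at $\theta_0$ if the function $w_h(x,y)=\bigl(\hat p_y(x;\theta_0+h)/\hat p_y(x;\theta_0)\bigr)^{1/2}-1$ satisfies
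\begin{equation}\label{eq:dqm}
P_0\bigl(w_h-\tfrac12h^T\psi_{\theta_0}\bigr)^2=o(\|h\|^2)\qquad\text{as }h\to0.
\end{equation}
This is one of the Bernstein--von Mises hypotheses that \cite{jb} assumes, although it is not itemized there. Appendix~\ref{app:dqm} derives it from (A1) and (A4), so Theorem~\ref{thm:boot} needs only the itemized list.

We use the same two limit theorems as \cite{jb}.

\medskip\noindent
\textbf{Bernstein--von Mises} \cite[Theorem 10.1]{vdv}\textbf{:} Under (A1), (A2) and \eqref{eq:dqm}, the total variation distance between the posterior law of $\sqrt n(\theta-\theta_0)$ and $\cN\bigl(n^{-1/2}V\sum_i\psi_{\theta_0}(X_i,Y_i),\,V\bigr)$ is $o_p(1)$.

\medskip\noindent
\textbf{Bootstrap central limit theorem} \cite[Theorem 10.16]{kosorok}\textbf{:} Under (A1), (A4) and (A5), we have $\sqrt n(\hat\theta-\theta_0)\dto\cN(0,V)$, and the bounded Lipschitz distance between $\cN(0,V)$ and the law of $\sqrt n(\thetab-\hat\theta)$ given $\data$ is $o_p(1)$. This covers both kinds of weights. Dirichlet weights are normalized exponential multipliers, whose mean and standard deviation agree, so no scale factor appears.

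\subsection{The Main Lemma}
\begin{lemma}\label{lem:main}
Let $p$ be differentiable at $\theta_0$. Let $\nu_n$ be random probability measures on $\Theta$, and let $\Delta_n$ be random vectors. Write $d_n$ for the bounded Lipschitz distance between $\cN(0,V)$ and the image of $\nu_n$ under $\theta\mapsto\sqrt n(\theta-\theta_0)-\Delta_n$. If, for some $r>2$,
\[
d_n=o_p(1)\qquad\text{and}\qquad\|\Delta_n\|+M_{n,r}(\nu_n)=O_p(1),
\]
then $nJ(\nu_n)\pto C$.
\end{lemma}

\begin{proof}
\emph{Step 1: fixed data.} Suppose first that $\nu_n$ and $\Delta_n$ are nonrandom, and that along some infinite set of $n$ we have $d_n\to0$, $\Delta_n\to\Delta$ and $M_{n,r}(\nu_n)$ bounded. Draw $\theta_n\sim\nu_n$, so that $\sqrt n(\theta_n-\theta_0)\dto\cN(\Delta,V)$. Fix a class $k$, and put $T_n=p_k(\theta_n)$ and $U_n=\sqrt n(T_n-q_k)$. By the delta method $U_n\dto U$, where $U$ is normal with variance $\sigma_k^2$.

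Define $g_k$ on $[0,1]$ by $g_k(q_k)=1/(2q_k)$ and
\[
t\log t=q_k\log q_k+(1+\log q_k)(t-q_k)+(t-q_k)^2g_k(t).
\]
Since $t\log t$ is continuous on $[0,1]$ and has second derivative $1/q_k$ at $q_k$, the function $g_k$ is continuous on $[0,1]$, hence bounded. Affine terms cancel from a Jensen gap, so
\begin{equation}\label{eq:identity}
n\bigl(\E[T_n\log T_n]-\E T_n\log\E T_n\bigr)=\E\bigl[U_n^2g_k(T_n)\bigr]-(\E U_n)^2g_k(\E T_n).
\end{equation}
We have $T_n\pto q_k$. Hence $\E T_n\to q_k$, and $U_n^2g_k(T_n)\dto U^2/(2q_k)$ by Slutsky's lemma. Both $U_n$ and $U_n^2g_k(T_n)$ are uniformly integrable, because $\E|U_n|^r$ and $g_k$ are bounded. The right side of \eqref{eq:identity} therefore tends to
\[
\frac{\E U^2-(\E U)^2}{2q_k}=\frac{\sigma_k^2}{2q_k}.
\]
Summing over $k$ gives $nJ(\nu_n)\to C$.

\emph{Step 2: random data.} If the lemma fails, there is an $\varepsilon>0$ with $\Prob(|nJ(\nu_n)-C|>\varepsilon)>2\varepsilon$ for infinitely many $n$. Choose $L$ so that $\Prob(\|\Delta_n\|+M_{n,r}(\nu_n)>L)<\varepsilon$ for all large $n$. For each $j$, we also have $\Prob(d_n>1/j)<\varepsilon$ for all large $n$. We can thus pick sizes $n_1<n_2<\cdots$ and, for each $n=n_j$, one outcome at which
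\[
|nJ(\nu_n)-C|>\varepsilon,\qquad\|\Delta_n\|+M_{n,r}(\nu_n)\le L,\qquad d_n\le1/j .
\]
The selected vectors $\Delta_n$ are bounded, so they converge along a subsequence. Along it, the selected measures contradict Step 1.
\end{proof}

\subsection{Theorem \ref{thm:mi}}
\begin{proof}
Let $\nu_n$ be the posterior, and let $\Delta_n=n^{-1/2}V\sum_i\psi_{\theta_0}(X_i,Y_i)$. Then $\E\|\Delta_n\|^2=\operatorname{tr}V$, the Bernstein--von Mises theorem gives $d_n=o_p(1)$, and (A3) is the moment bound. Apply Lemma~\ref{lem:main}.
\end{proof}

\subsection{Theorem \ref{thm:boot}}
\begin{proof}
Let $\nu_n$ be the law of $\thetab$ given $\data$, and let $\Delta_n=\sqrt n(\hat\theta-\theta_0)$. The bootstrap central limit theorem gives $\Delta_n=O_p(1)$ and $d_n=o_p(1)$, and (A6) is the moment bound. By Lemma~\ref{lem:main}, $n\I_b(\xt,\data)\pto C$. Since \eqref{eq:dqm} holds (Appendix~\ref{app:dqm}), Theorem~\ref{thm:mi} gives the same limit for the posterior. If $C>0$, divide.
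\end{proof}

\section{Additional Details on the Assumptions}
This appendix settles two points about the hypotheses that are left implicit in \cite{jb}.

\subsection{Differentiability in Quadratic Mean}\label{app:dqm}
We show that (A1) and (A4) imply \eqref{eq:dqm}, adapting the argument for \cite[Lemma 7.6]{vdv}. It suffices to treat sequences $h=t_ju_j$ with $t_j\downarrow0$ and unit vectors $u_j\to u$. Write $w=w_h$, $t=t_j$ and $f=\frac12u^T\psi_{\theta_0}$, so that $w/t\to f$ pointwise.

By (A4), $P_0\|\psi_\theta\|$ is bounded near $\theta_0$. An everywhere differentiable function with integrable derivative is the integral of that derivative \cite[Theorem 7.21]{rudin}, so Fubini's theorem and (A1) give
\[
-2P_0\log(1+w)=-\int_0^1h^T\Psi(\theta_0+sh)\,ds=2t^2P_0f^2+o(t^2).
\]
Since $P_0(1+w)^2=1$, the left side equals $P_0w^2+2P_0[w-\log(1+w)]$. The functions $2[w-\log(1+w)]/t^2$ are nonnegative and tend to $f^2$, so Fatou's lemma yields $\limsup P_0(w/t)^2\le P_0f^2$. Applying Fatou's lemma again, to $2(w/t)^2+2f^2-(w/t-f)^2\ge0$, gives $P_0(w/t-f)^2\to0$. As $u_j\to u$, this proves \eqref{eq:dqm}.

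\subsection{The Ratio Can Fail When the Leading Term Vanishes}\label{app:degenerate}
Let $K=2$, $\Theta=\mathbb R$ and $\theta_0=0$, with a uniform prior on $(-1,1)$ and Dirichlet weights. Let every training feature equal $0$, and let $\xt=1$. With $\lambda(t)=1/(1+e^{-t})$, set
\[
\hat p_1(0;\theta)=\lambda(\theta),\qquad\hat p_1(1;\theta)=\lambda\bigl(\max(\theta-1,0)^2\bigr).
\]
The training model is a coin with score $\mathbf 1\{y=1\}-\lambda(\theta)$, so (A1), (A2) and (A4) hold. The test prediction is constant on the support of the prior. Hence (A3) holds, $C=0$, and the posterior MI is exactly zero.

Let $S$ count the labels equal to $1$. When $0<S<n$, the score equations are solved by $\lambda(\hat\theta)=S/n$ and $\lambda(\thetab)=\sum_i\xi_i\mathbf 1\{Y_i=1\}\sim\mathrm{Beta}(S,n-S)$. Otherwise set both estimates to $0$. This gives (A5). The bootstrap prediction differs from $q$ only if $\thetab>1$. For $0<S<n$, the conditional probability of this event is the probability that a $\mathrm{Binomial}(n-1,\lambda(1))$ variable is less than $S$. Almost surely $S/n\to1/2<\lambda(1)$, so this probability decays exponentially. Thus (A6) holds, even in the form $\sup_nM_{n,r}<\infty$ almost surely for every $r$.

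Whenever $0<S<n$, however, the bootstrap prediction is not constant, and strict concavity of the entropy gives $\I_b(\xt,\data)>0$. The ratio in Theorem~\ref{thm:boot} therefore equals $0$ with probability tending to one.

\end{document}
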